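# Limits of Robust Feedback for Discrete-Time Systems with Input Delays

Claude

*Autonomous unpublished manuscript*

## Abstract

This work asks how much time-varying uncertainty can be tolerated under an input delay of $r$ steps. First, it is shown that the Lyapunov redesign of Karafyllis and Krstic gains at most one step of delay over predictor feedback with a suitable nominal law. Second, obstructions are constructed which apply to every causal feedback law. For a fully actuated plant whose state is rotated at each step by an unknown angle of at most $a$, stabilization is possible if and only if $a<\pi/(r+2)$. This holds for all delays in dimension three or higher, and for even delays in the plane. For the uncertain integrator studied by Karafyllis and Krstic, the optimal margin is $(\sqrt5-1)/2$ when $r=1$. For every $r\ge2$ it exceeds the margin guaranteed by an explicit linear law, but by less than 6.3%. Asymptotic results are also given for two classes of single-input plants.

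## 1. Introduction

The robustness of predictor feedback to modeling errors is usually studied by means of sufficient conditions (see [4,5,6,9]). In [5], Karafyllis and Krstic considered the systems

$$x(t+1)=F(d(t),x(t),u(t-r)),\qquad x(t)\in\Re^n,\ u(t)\in\Re^m,\ d(t)\in D \tag{1.1}$$

where $r\ge1$, $D$ is compact and $F$ is continuous with $F(d,0,0)=0$. They proposed a minimax Lyapunov redesign of the predictor feedback and made it explicit for single-input systems of the form

$$x(t+1)=(A+d(t)G)x(t)+Bu(t-r),\qquad |d(t)|\le a \tag{1.2}$$

Their test case was the scalar system

$$x(t+1)=(1+d(t))x(t)+u(t-r),\qquad |d(t)|\le a \tag{1.3}$$

For $r=1$, the redesign raised the admissible value of $a$ from $0.5$ to $0.535$. The loss of robustness for long delays was attributed in [5] to the control problem rather than to the predictor, but no bound for arbitrary feedback was proved.

The limitations known in neighboring settings do not supply such a bound. The delay margins in [7] concern an uncertain delay and linear time-invariant controllers. The results on nonlinear controllers in [10] concern dynamic uncertainty, whereas $d(t)$ is a memoryless gain. For white multiplicative noise, mean-square stabilizability is characterized in [13], and predictor feedback is sufficient there. Constant uncertainty gives no obstruction at all, since every compact set of stabilizable linear plants admits a common nonlinear dynamic stabilizer [12].

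The question treated here is therefore the following: how much can be gained by the redesign, and how much can be gained by any feedback whatsoever? Besides (1.2) and (1.3), we consider the lossless plant

$$x(t+1)=R(t)x(t)+u(t-r),\qquad x(t),u(t)\in\Re^n,\ R(t)\in\mathcal R_a \tag{1.4}$$

Here $n\ge2$, $a\in[0,\pi/2]$, and $\mathcal R_a$ is the set of orthogonal matrices with $x'Rx\ge|x|^2\cos a$ for all $x$.

A *causal feedback law* is any sequence of maps $u(t)=K_t(x(0),\dots,x(t),u(-r),\dots,u(t-1))$. We call a plant *stabilizable* if some causal law has the following property: for each initial condition, $x(t)$ is bounded uniformly over time and over the uncertainty sequences, and tends to zero for each such sequence. The *optimal margin* $a_r^*$ is the supremum of the values of $a$ for which the plant is stabilizable. Our obstructions exclude this weak property, while our designs give robust global exponential stability.

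The main results are the following.

1) If the redesign succeeds for (1.1) with delay $r$, then a predictor feedback with a possibly discontinuous nominal law succeeds with delay $r-1$ (Theorem 2.1). For $r\ge2$ and the nominal value $d=0$, the redesign of (1.3) thus needs $a<1/(r-1)$. For $r\ge2$, the nominal value $R=I$ and radially symmetric design data, the redesign of (1.4) needs $a<\pi/(2r)$.

2) If $n\ge3$, or if $n=2$ and $r$ is even, then (1.4) is stabilizable if and only if $a<\pi/(r+2)$ (Theorem 4.2). For long delays this is twice the preceding limit.

3) For (1.3), let $\gamma_r:=2\sin\frac{\pi}{4r+6}$. Then $a_1^*=\gamma_1=(\sqrt5-1)/2$, and $\gamma_r<a_r^*<1.063\,\gamma_r$ for all $r\ge2$ (Theorems 4.3 and 4.4).

4) Consider a single-input plant (1.2) with one controllable, uncertain integrating mode and all other modes stable. After normalization of $G$, the limit points of $ra_r^*$ lie between $\pi/2\approx1.571$ and $\frac32\ln3\approx1.648$. For a single-input planar oscillator with uncertain frequency, $ra_r^*\to\pi$ (Theorem 4.5).

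The paper is organized as follows.

- Section 2 establishes the limit of the redesign procedure.
- Section 3 constructs the obstructions. It uses multipliers with vanishing conditional mean, a standard device in stochastic optimization (see [11], and [13] for input delays). In the plane, our multiplier for (1.4) is the minimum-shift-keying signal of communication theory [8].
- Section 4 shows that the obstructions are sharp or nearly sharp. Its linear design (Lemma 4.1) is an explicit case of Carathéodory–Fejér interpolation [1] and a discrete counterpart of $H^\infty$ design for dead-time systems [3]. No novelty is claimed for that method.

*Notation.*

* $|x|$ is the Euclidean norm, a prime denotes transposition, $\mathrm i$ is the imaginary unit and $\mathbb E$ denotes expectation.
* $K_\infty$ is the set of continuous, increasing, unbounded functions on $[0,\infty)$ which vanish at zero.
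* As in [5], $y_i(t):=u(t-r-1+i)$ for $i=1,\dots,r+1$, and $z_i:=(x,y_1,\dots,y_i)$. Thus $z_r$ is the full state and $y_{r+1}$ is the current input.

## 2. The Limit of Lyapunov Redesign

We first recall the procedure of [5, Section 3]. The designer selects:

- a nominal value $d_0\in D$, which defines $f(x,u):=F(d_0,x,u)$;
- a continuous law $k$ with $k(0)=0$, a continuous, positive definite, radially unbounded function $V$, and $\lambda\in[0,1)$, such that $V(f(x,k(x)))\le\lambda V(x)$;
- a constant $c>1$ and functions $a_1\le\dots\le a_r$ of class $K_\infty$.

The nominal predictions are $F_0(z_0):=x$ and $F_i(z_i):=f(F_{i-1}(z_{i-1}),y_i)$. The function

$$\bar V(z_r):=\sum_{i=0}^rc^iV(F_i(z_i))+\sum_{i=1}^rc^ia_i\big(|y_i-k(F_{i-1}(z_{i-1}))|\big) \tag{2.1}$$

is continuous, positive definite and radially unbounded. We say that the redesign *succeeds* if there is a continuous, positive definite function $\rho$ such that, for all $z_r$,

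$$\min_u\max_{d\in D}\bar V(F(d,x,y_1),y_2,\dots,y_r,u)\le\bar V(z_r)-\rho(\bar V(z_r)) \tag{2.2}$$

When (2.2) holds, and how the design data should be selected, are listed as open issues in [5]. The following necessary condition applies to every selection.

**Theorem 2.1:** *For each $x$, let $\tilde k(x)$ be a minimizer of $u\mapsto V(f(x,u))+a_r(|u-k(x)|)$. Then*

$$V(f(x,\tilde k(x)))\le\lambda V(x) \tag{2.3}$$

*If the redesign succeeds for delay $r$, then the predictor feedback $u=\tilde k(F_{r-1}(z_{r-1}))$ robustly globally asymptotically stabilizes (1.1) with delay $r-1$.*

**Proof:** A minimizer exists by continuity and coercivity. Comparison with $u=k(x)$ gives (2.3).

Define $W(z_{r-1}):=\min_{y_r}\bar V(z_{r-1},y_r)$. Since $\bar V$ is bounded above and below by $K_\infty$ functions of the norm, so is $W$. Only the two terms of (2.1) with $i=r$ depend on $y_r$. Hence the minimum is attained at $y_r=\tilde k(F_{r-1}(z_{r-1}))$.

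For delay $r-1$, this value of $y_r$ is exactly the applied input, and the next state is $(F(d,x,y_1),y_2,\dots,y_r)$. By (2.2), for every $d\in D$,

$$W(F(d,x,y_1),y_2,\dots,y_r)=\min_u\bar V(F(d,x,y_1),y_2,\dots,y_r,u)\le W(z_{r-1})-\rho(W(z_{r-1}))$$

Thus $W$ decreases to zero, uniformly in the uncertainty and on bounded sets of initial states. ◁

**Corollary 2.2:** *Let $r\ge2$ and suppose that the redesign succeeds.*

**(i)** *For (1.3) with $d_0=0$, we have $a<1/(r-1)$, whatever the other design data.*

**(ii)** *For (1.4) with nominal value $R=I$, with $V$ depending only on $|x|$, and with $k(x)=b(|x|)x$ for a scalar function $b$, we have $a<\pi/(2r)$.*

**Proof:** In each case we exhibit a non-decaying solution of the closed loop of Theorem 2.1.

(i) Let $\varrho$ minimize $V$ on $[1,\infty)$. By (2.3), $\varrho+\tilde k(\varrho)<1$, so $w:=-\tilde k(\varrho)>0$. The state

$$x=\varrho+(r-1)w,\qquad y_1=\dots=y_{r-1}=-w$$

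has prediction $\varrho$ and is an equilibrium for $d\equiv w/x$. Therefore $a<w/x<1/(r-1)$.

(ii) Among the vectors $x+u$ of a given length, one closest to $x+k(x)$ lies on the line through $x$. By symmetry, we may thus take $x+\tilde k(x)=\beta(|x|)x$. Let $\varrho\ge1$ be a radius at which $V$ attains its minimum over $|x|\ge1$. By (2.3), $\beta:=\beta(\varrho)\in(-1,1)$.

Identify a coordinate plane with $\mathbb C$. For $\zeta=e^{\mathrm i\theta}$ with $0<\theta\le\pi/r$, and for all integers $t$, set

$$u(t)=(\beta-1)\varrho\zeta^t,\qquad x(t)=\varrho\zeta^t-\sum_{j=1}^{r-1}u(t-j)$$

These sequences obey the feedback law, and

$$(\zeta-1)x(t)-u(t-r+1)=(\zeta-\beta)\varrho\zeta^t$$

Consequently, they solve the plant equation with delay $r-1$ and a constant rotation by $\delta\in(0,\pi)$ if

$$\frac{\zeta-e^{\mathrm i\delta}}{e^{\mathrm i\delta}-1}=-\zeta^{1-r}\,\frac{1-\beta}{\zeta-\beta} \tag{2.4}$$

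Let $\psi:=\arctan\big(\frac{1+\beta}{1-\beta}\tan\frac\theta2\big)\in(0,\pi/2)$. By continuity, we can choose $\theta$ so that $r\theta+\psi=\pi$. Then (2.4) becomes

$$\frac{\sin((\theta-\delta)/2)}{\sin(\delta/2)}=\frac{\cos\psi}{\cos(\theta/2)} \tag{2.5}$$

Put $\delta_*:=\pi/(2r)$ and $\tau:=1-2\psi/\pi$, so that $\theta=(1+\tau)\delta_*$ and $0<\tau\le\cos\psi$. The left side of (2.5) tends to infinity as $\delta\downarrow0$. At $\delta=\delta_*$ it is at most

$$\frac{\tau\delta_*/2}{\sin(\delta_*/2)}<\frac{\tau}{\cos(\delta_*/2)}<\frac{\cos\psi}{\cos(\theta/2)}$$

Hence (2.5) has a solution $\delta\in(0,\delta_*)$, and stability requires $a<\delta$. ◁

For comparison, the predictor $u=-(x+y_1+\dots+y_r)$ applied to (1.3) gives $x(t+r+1)=\sum_{i=0}^rd(t+i)x(t+i)$. The necessary condition $a<1/(r+1)$ found in [5] for this law is therefore also sufficient. With $d_0=0$, the redesign can move this margin no further than $1/(r-1)$.

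## 3. Obstructions for All Causal Feedback Laws

A controller with memory can identify a constant uncertainty, so the argument of Section 2 does not extend to arbitrary laws. Instead, we randomize the uncertainty and construct a quantity whose mean no delayed input can change.

**Lemma 3.1:** *Consider the plant $x(t+1)=M(t)x(t)+Bu(t-r)$, where $M(t)$ ranges over a set $\mathcal M$. Let $\mathcal F_0\subseteq\mathcal F_1\subseteq\dots$ be finite $\sigma$-fields on a probability space, with $\mathcal F_0$ trivial. Suppose that there are $\mathcal F_{t+1}$-measurable matrices $M(t)\in\mathcal M$ and uniformly bounded, $\mathcal F_t$-measurable vectors $p(t)$, with $p(0)\ne0$, such that for all $t\ge0$*

$$\mathbb E[M(t)'p(t+1)\mid\mathcal F_t]=p(t) \tag{3.1}$$

$$\mathbb E[p(t+r+1)\mid\mathcal F_t]=0 \tag{3.2}$$

*Then the plant is not stabilizable.*

**Proof:** Apply any causal law, starting from $x(0)=p(0)$ with zero past inputs. By induction, $x(t)$ and $u(t)$ are $\mathcal F_t$-measurable. By (3.1),

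$$\mathbb E[p(t+1)'x(t+1)]=\mathbb E[p(t)'x(t)]+\mathbb E[p(t+1)'Bu(t-r)]$$

The last term vanishes for $t<r$ by the initial condition, and for $t\ge r$ by (3.2). Thus $\mathbb E[p(t)'x(t)]=|p(0)|^2>0$ for all $t$. For a stabilizing law, this mean would tend to zero by dominated convergence. ◁

For (1.4) we need a unit vector that turns slowly, yet has zero conditional mean $r+1$ steps ahead. We build it from staggered half-sine pulses with random signs.

**Theorem 3.2:** *Let $N:=r+1$ if $n=2$ and $r$ is odd, and $N:=r+2$ otherwise. If $a\ge\pi/N$, then (1.4) is not stabilizable.*

**Proof:** Let $\varphi:=\pi/N$. We select integers $t_i$ and weights $\kappa_i\ge0$, $i=1,\dots,n$, such that

$$\sum_i\kappa_i=2,\qquad\sum_i\kappa_ie^{2\mathrm it_i\varphi}=0 \tag{3.3}$$

If $N$ is even, take the offsets $0,N/2$ with weights $1,1$. If $N$ is odd, then $n\ge3$, and we take the offsets $0,(N-1)/2,(N+1)/2$ with weights proportional to $2\cos\varphi,1,1$. All other weights are zero.

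In coordinate $i$, start a pulse at every integer $s\equiv t_i\pmod N$:

$$p_i(t):=\sqrt{\kappa_i}\,\sigma_{i,s}\sin((t-s)\varphi),\qquad s\le t\le s+N$$

Here $\sigma_{i,s}=1$ for $s<0$, and the $\sigma_{i,s}$ with $s\ge0$ are independent fair signs. Let $\mathcal F_t$ be generated by the signs with $s<t$. A pulse vanishes at its endpoints, so $p(t)$ is well defined and $\mathcal F_t$-measurable.

A pulse that is nonzero at time $t+r+1$ starts at a time $s\ge t+r+2-N\ge t$. Its sign has mean zero and is independent of $\mathcal F_t$. This proves (3.2).

In each coordinate, any two consecutive times belong to a common pulse. Therefore, whatever the signs, (3.3) gives

$$|p(t)|^2=\tfrac12\sum_i\kappa_i\big[1-\cos((2t-2t_i)\varphi)\big]=1$$

$$p(t)'p(t+1)=\tfrac12\sum_i\kappa_i\big[\cos\varphi-\cos((2t+1-2t_i)\varphi)\big]=\cos\varphi$$

Let $R(t)$ be the rotation by $\varphi$ in the plane of these two vectors that takes $p(t)$ to $p(t+1)$ and fixes the orthogonal complement. Then $R(t)\in\mathcal R_a$ is $\mathcal F_{t+1}$-measurable and $R(t)'p(t+1)=p(t)$. Lemma 3.1 applies. ◁

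A second construction covers the entire class (1.2), for any number of inputs.

**Theorem 3.3:** *Let $A_\pm:=A\pm aG$. Suppose that, for some integer $l$ with $1\le l\le(r+2)/2$, the matrix*

$$H:=\tfrac12A_+^{\,r+2-2l}\big(A_+^l-A_-^l\big) \tag{3.4}$$

*has spectral radius at least 1. Then (1.2) is not stabilizable, whatever the matrix $B$.*

**Proof:** Choose $\mu$ and $\eta$ with $H'\eta=\mu\eta$, $|\mu|\ge1$ and $\operatorname{Re}\eta\ne0$. The vectors $\eta_j:=\operatorname{Re}(\mu^{-j}\eta)$, $j\ge0$, are bounded and satisfy $\eta_j=H'\eta_{j+1}$.

Let $L:=r+2-l$, and let $\sigma_0,\sigma_1,\dots$ be independent fair signs. In the block $jL\le t<(j+1)L$, put $d(t)=\sigma_ja$ during the first $l$ steps and $d(t)=a$ afterwards. Set $M(t):=A+d(t)G$, and let $\mathcal F_t$ be generated by the $\sigma_j$ with $jL<t$. Define $p(0):=\eta_0$ and

$$p(t):=\sigma_0\cdots\sigma_j\,M(t)'\cdots M((j+1)L-1)'\,\eta_{j+1},\qquad jL<t\le(j+1)L$$

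where an empty product is the identity.

If $t$ is not a multiple of $L$, then $M(t)'p(t+1)=p(t)$. If $t=jL$, averaging $M(t)'p(t+1)$ over $\sigma_j$ gives $\sigma_0\cdots\sigma_{j-1}H'\eta_{j+1}=p(t)$. Hence (3.1) holds.

Given $t$, let $j$ be the least integer with $jL\ge t$. Then $\sigma_j$ is independent of $\mathcal F_t$, and $t+r+1\ge jL+l$. From time $jL+l$ on, $p$ equals $\sigma_j$ times a function of the other signs. Hence (3.2) holds and Lemma 3.1 applies. ◁

## 4. Optimal and Nearly Optimal Feedback

Predictor feedback acts on the last prediction only. The law below sets a sine-weighted sum of all the predictions to zero. For $0<\varphi<\pi/(r+2)$, define

$$s_j:=\sin(j\varphi),\qquad\nu:=s_{r+2}/s_{r+1}>0,\qquad\gamma:=s_1/s_{r+1}$$

The addition formula gives $\nu=\cos\varphi+s_1\cot((r+1)\varphi)$, and hence

$$\gamma^2=1-2\nu\cos\varphi+\nu^2 \tag{4.1}$$

Let $\xi_0:=x$ and $\xi_j:=\nu\xi_{j-1}+y_j$ for $j=1,\dots,r+1$. We use $\xi=(\xi_0,\dots,\xi_r)$ as state coordinates. The condition $\sum_{j=1}^{r+1}s_j\xi_j=0$ defines the linear feedback

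$$u=-\nu\xi_r-\frac1{s_{r+1}}\sum_{j=1}^rs_j\xi_j \tag{4.2}$$

**Lemma 4.1:** *Consider $x(t+1)=\nu x(t)+w(t)+u(t-r)$ in $\Re^n$, with the feedback (4.2). There is a positive definite quadratic form $W$ such that every solution satisfies*

$$W(\xi(t+1))=W(\xi(t))+|w(t)|^2-\gamma^2|x(t)|^2 \tag{4.3}$$

*For each $\gamma_0<\gamma$, the closed loop is globally exponentially stable, uniformly over all perturbations with $|w(t)|\le\gamma_0|x(t)|$.*

**Proof:** It suffices to prove (4.3) for $n=1$ and then sum over the coordinates. The product-to-sum formula gives

$$s_ms_{m+1-i}=s_1s_i+s_{m+1}s_{m-i} \tag{4.4}$$

Define the polynomials

$$P_m(\zeta):=\sum_{i=1}^ms_i\zeta^{i-1},\qquad Q_m(\zeta):=\zeta^{m-1}P_m(1/\zeta)$$

Then $|P_m|=|Q_m|$ on the unit circle, and (4.4) gives $s_mQ_m-s_1P_m=s_{m+1}Q_{m-1}$.

We claim that $Q_m$ has no zeros in the closed unit disc for $m\le r+1$. This is clear for $m=1$. For $2\le m\le r+1$ we have $s_m>s_1>0$ and $s_{m+1}>0$. A zero of $Q_m$ on the circle would be a zero of $Q_{m-1}$, so by induction there is none. By Rouché's theorem, $Q_m$ and $Q_{m-1}$ then have equally many zeros inside the circle. The claim follows, and so all zeros of $P_{r+1}$ lie in the open unit disc.

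The closed loop is

$$\xi(t+1)=\Phi\xi(t)+hw(t),\qquad h:=(1,\nu,\dots,\nu^r)'$$

where $\Phi$ is the companion matrix of $\zeta P_{r+1}(\zeta)/s_{r+1}$. In particular, $\Phi$ is Schur stable. The plant equation gives

$$\xi_j(t)=x(t+j)-\sum_{i=0}^{j-1}\nu^{j-1-i}w(t+i),\qquad0\le j\le r+1 \tag{4.5}$$

Downward induction on $i$, using (4.4) with $m=r+1$, shows that $\gamma\sum_{j=i+1}^{r+1}s_j\nu^{j-1-i}=s_{r+1-i}$ for $0\le i\le r$. Substituting (4.5) into $\sum s_j\xi_j=0$, we find that the transfer function from $w$ to $\gamma x$ is

$$\frac{Q_{r+1}(\zeta)}{\zeta P_{r+1}(\zeta)}$$

This function has modulus one on the unit circle. It has no cancellations, so the realization of order $r+1$ is reachable and observable.

Let $W(\xi)$ be the value of $\gamma^2\sum_{t\ge0}x(t)^2$ along the solution from $\xi$ with $w\equiv0$. By observability, $W$ is positive definite. For a solution that starts at zero, Parseval's identity, applied to $w$ truncated at time $t$, gives

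$$W(\xi(t))=\sum_{j=0}^{t-1}\big(w(j)^2-\gamma^2x(j)^2\big)$$

Since every state is reachable, (4.3) holds for all states and all values of $w$.

Finally, suppose that $|w|\le\gamma_0|x|$. By (4.5), $W(\xi(t))\le C\sum_{j=0}^r|x(t+j)|^2$ for a constant $C>\gamma^2$. By (4.3),

$$W(\xi(t+r+1))\le\big(1-(\gamma^2-\gamma_0^2)/C\big)\,W(\xi(t))$$

which gives exponential stability. ◁

We can now determine the exact margin of the lossless plant.

**Theorem 4.2:** *Suppose that $n\ge3$, or that $n=2$ and $r$ is even. Then (1.4) is stabilizable if and only if*

$$a<\frac{\pi}{r+2}$$

*In that case, the feedback (4.2) with any $\varphi\in(a,\pi/(r+2))$ gives robust global exponential stability. If $n=2$ and $r$ is odd, then $\pi/(r+2)\le a_r^*\le\pi/(r+1)$.*

**Proof:** The negative statements are Theorem 3.2. For the positive ones, write (1.4) in the form of Lemma 4.1 with $w=(R-\nu I)x$. Then

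$$|w|^2\le(1-2\nu\cos a+\nu^2)|x|^2$$

Since $\nu>0$ and $a<\varphi$, (4.1) shows that the coefficient is less than $\gamma^2$. ◁

Notice that $\nu\to0$ as $\varphi\to\pi/(r+2)$. Near the threshold, the predictions are made with a model that is far from every admissible plant. The angle $\pi/(r+2)$ and the sine weights also appear in Fejér's extremal problem for nonnegative trigonometric polynomials [2].

We return to the test case of [5].

**Theorem 4.3:** *Consider (1.3), and let $\gamma_r=2\sin\frac{\pi}{4r+6}$.*

**(i)** *If $a<\gamma_r$, the feedback (4.2) with $\varphi=\pi/(2r+3)$ gives robust global exponential stability.*

**(ii)** *The plant is not stabilizable if, for some integer $l$ with $1\le l\le(r+2)/2$,*

$$\Gamma:=\tfrac12(1+a)^{r+2-2l}\big((1+a)^l-(1-a)^l\big)\ge1 \tag{4.6}$$

**(iii)** *We have $a_1^*=(\sqrt5-1)/2$, and $a_r^*<1.063\,\gamma_r$ for all $r\ge1$.*

**Proof:** For $\varphi=\pi/(2r+3)$ we have $s_{r+1}=s_{r+2}=\cos(\varphi/2)$. Hence $\nu=1$ and $\gamma=\gamma_r$, and (i) follows from Lemma 4.1 with $w=dx$. Statement (ii) is the scalar case of Theorem 3.3.

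For $r=l=1$, condition (4.6) reads $a(1+a)\ge1$, that is, $a\ge(\sqrt5-1)/2=\gamma_1$. For $2\le r\le8$, substitution shows that the upper bounds in Table 1 satisfy (4.6). They are all less than $1.055\,\gamma_r$.

For $r\ge9$, take $a=10/(6r+9)<1/6$ and an integer $l$ with $y:=la\in[1/2,2/3]$. Then $1\le l\le(2r+3)/5\le(r+2)/2$. We use

$$\ln(1+a)\ge\frac a{1+a/2},\qquad\frac{1-a}{1+a}\le e^{-2a},\qquad(r+2)a=\frac53+\frac a2$$

to obtain

$$\ln\Gamma\ge1+\frac{12}{13}\Big(\frac23-y\Big)+\ln\frac{1-e^{-2y}}2$$

The right side is concave in $y$. It exceeds $0.002$ at $y=1/2$ and $0.0008$ at $y=2/3$, so (4.6) holds. With $\vartheta:=\pi/(4r+6)\le\pi/42$, we conclude that

$$\frac{a_r^*}{\gamma_r}\le\frac{10}{3\pi}\cdot\frac{\vartheta}{\sin\vartheta}<1.063$$

This proves (iii). ◁

| $r$ | Certified in [5] | $\gamma_r$ (rounded down) | Upper bound for $a_r^*$ | $l$ in (4.6) |
|---|---|---|---|---|
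| 1 | 0.535 | 0.6180 | 0.6181 | 1 |
| 2 | 0.3311 | 0.4450 | 0.4656 | 1 |
| 3 | 0.2451 | 0.3472 | 0.3661 | 2 |
| 4 | 0.1923 | 0.2846 | 0.2972 | 2 |
| 5 | 0.1573 | 0.2410 | 0.2538 | 2 |
| 6 | 0.1326 | 0.2090 | 0.2203 | 3 |
| 7 | 0.1144 | 0.1845 | 0.1937 | 3 |
| 8 | 0.1005 | 0.1651 | 0.1739 | 3 |
| 10 | 0.0807 | 0.1364 | 0.1434 | 4 |
| 20 | 0.0404 | 0.0730 | 0.0768 | 7 |

**Table 1:** Margins for (1.3). The values from [5] use the redesign for $r=1$ and the predictor for $r\ge2$.

For $r=1$ the optimal law is $u=-\frac{1+\sqrt5}2(x+y_1)$. This confirms the suggestion in [5, Example 3.4] that the nominal gain should be tuned. In view of this case and of Theorem 4.2, one might expect that $a_r^*=\gamma_r$ for every $r$. The next result shows otherwise.

**Theorem 4.4:** *For (1.3) with $r\ge2$, we have $a_r^*>\gamma_r$.*

**Proof:** We use Lemma 4.1 with $\nu=1$, $h=(1,\dots,1)'$ and $\gamma=\gamma_r<1/2$. Let $\langle\cdot,\cdot\rangle$ be the inner product of $W$. By (4.3),

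$$\langle h,h\rangle=1,\qquad\langle\Phi\xi,h\rangle=0,\qquad\langle\Phi\xi,\Phi\tilde\xi\rangle=\langle\xi,\tilde\xi\rangle-\gamma^2\xi_0\tilde\xi_0 \tag{4.7}$$

Let $e_0,\dots,e_r$ be the coordinate vectors. The vector $e:=h-\Phi h$ is a positive multiple of $e_r$. Hence, by modifying (4.2), the controller can add any multiple $ve$ to the next state. With $C(\xi):=\langle\xi,h\rangle-\gamma^2\xi_0$, (4.7) gives

$$\langle\Phi\xi+wh,e\rangle=w-C(\xi),\qquad C(\Phi\xi+wh)=w-\gamma^2(\xi_1+w) \tag{4.8}$$

Define $W_0(\xi,a):=W(\xi)$ and

$$W_{T+1}(\xi,a):=\min_{|v|\le|\xi|}\ \max_{|d|\le a}\ W_T(\Phi\xi+d\xi_0h+ve,\,a)$$

These functions are continuous, and they are even and homogeneous of degree two in $\xi$. By (4.3) and induction, $W_T(\xi,\gamma)$ is nonincreasing in $T$. Let

$$S:=\{\xi\ne0:\ W_T(\xi,\gamma)=W(\xi)\text{ for all }T\}$$

If $S$ is empty, compactness of the unit sphere gives $T$, $a>\gamma$ and $\sigma<1$ with $W_T(\cdot,a)\le\sigma W$. Applying the $T$ minimizing laws periodically then gives robust exponential stability for this $a$. We therefore assume that $S$ is nonempty and derive a contradiction.

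*Step 1: successors in $S$.* Let $\xi\in S$ and $b:=\gamma|\xi_0|$. For large $T$ and $v=\pm1/T$, there is $w_T\in[-b,b]$ with

$$W(\xi)\le W_T(\Phi\xi+w_Th+ve,\gamma)\le W(\xi)+2v(w_T-C(\xi))+v^2W(e)$$

For each choice of sign, let $w^\pm$ be a limit point of $w_T$, and set $\xi^\pm:=\Phi\xi+w^\pm h$. The first inequality and monotonicity give $W_T(\xi^\pm,\gamma)\ge W(\xi)\ge W(\xi^\pm)$ for all $T$. Hence

$$\xi^\pm\in S,\qquad W(\xi^\pm)=W(\xi),\qquad|w^\pm|=b$$

Comparing the outer terms and dividing by $|v|$ gives $w^-\le C(\xi)\le w^+$. In particular,

$$|C(\xi)|\le\gamma|\xi_0|\quad\text{for all }\xi\in S \tag{4.9}$$

*Step 2: equality holds in (4.9).* Suppose that the inequality is strict at $\xi$. Replacing $\xi$ by $-\xi$ if necessary, assume that $\xi_1\ge0$. Then $b>0$ and $w^\pm=\pm b$. Applying (4.8) and (4.9) to $\xi^-$, we get

$$|b+\gamma^2(\xi_1-b)|\le\gamma|\xi_1-b|$$

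This is impossible for $0\le\xi_1\le b$, because $1-\gamma^2>\gamma$. Therefore $\xi_1>b$ and $b\le\gamma(1-\gamma)(\xi_1-b)$. It follows that

$$\xi_0^+=\xi_1+b>\frac{|\xi_0|}{1-\gamma},\qquad|C(\xi^+)|=|b-\gamma^2\xi_0^+|<\gamma\xi_0^+$$

So (4.9) is strict at $\xi^+$ too. Repeating the argument produces an unbounded sequence on a level set of $W$, which is impossible.

*Step 3: the contradiction.* By Steps 1 and 2, one of $w^\pm$ equals $C(\xi)$ at every $\xi\in S$. By (4.8), there is then a sequence $\xi(t+1)=\Phi\xi(t)+w(t)h$ in $S$ with $\langle\xi(t),e_r\rangle=0$ for all $t\ge1$. For $1\le j\le r$, the vector $\Phi e_j-e_{j-1}$ is a multiple of $e_r$. Thus (4.7) gives

$$\langle\xi(t+1),e_{j-1}\rangle=\langle\xi(t+1),\Phi e_j\rangle=\langle\xi(t),e_j\rangle$$

Consequently, $\langle\xi(r+1),e_j\rangle=\langle\xi(j+1),e_r\rangle=0$ for $j=0,\dots,r$. This means that $\xi(r+1)=0$, although $0\notin S$. ◁

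Finally, the same constants govern single-input plants of the form (1.2) with long delays.

**Theorem 4.5:** *Consider (1.2) with $B\in\Re^n$.*

**(i)** *Suppose that 1 is a simple eigenvalue of $A$ and that all other eigenvalues lie in the open unit disc. Let $Av=v$, $\eta'A=\eta'$ and $\eta'v=1$. If $\eta'B\ne0$ and $g:=\eta'Gv\ne0$, then*

$$\frac\pi2\le\liminf_{r\to\infty}|g|\,r\,a_r^*\le\limsup_{r\to\infty}|g|\,r\,a_r^*\le\frac32\ln3$$

**(ii)** *Suppose that $n=2$, $B\ne0$, $A$ is a rotation by an angle in $(0,\pi)$, and $G=AJ$, where $J$ is the rotation by $\pi/2$. Then $\lim_{r\to\infty}r\,a_r^*=\pi$.*

**Proof:** Below, $o(1)$ refers to $r\to\infty$ and is uniform in the uncertainty and in time.

(i) By rescaling $d$ and $u$, assume that $g=\eta'B=1$. Let $a=\alpha/r$ with $\alpha$ fixed. We claim that, if $L\to\infty$ and $L\le r+2$, then

$$(A+d(L-1)G)\cdots(A+d(0)G)=\exp\Big(\sum_{t=0}^{L-1}d(t)\Big)v\eta'+o(1) \tag{4.10}$$

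Indeed, $A$ has norm one in a suitable operator norm, so all partial products are uniformly bounded. Along an unforced solution, the stable component $x_s:=x-v\eta'x$ therefore satisfies $|x_s(t)|\le C(\sigma^t+a)|x(0)|$ for $t\le L$, where $C$ and $\sigma<1$ do not depend on $r$. Moreover,

$$\eta'x(t+1)=(1+d(t))\eta'x(t)+d(t)\eta'Gx_s(t)$$

The last terms contribute $O(a+a^2L)|x(0)|$ in total, and $\prod(1+d(t))=\exp(\sum d(t))+O(a^2L)$. This proves (4.10).

For the upper bound, take $l=\lfloor r/3\rfloor$ in (3.4). By (4.10), $H\to\frac12(e^{2\alpha/3}-1)v\eta'$. If $\alpha>\frac32\ln3$, Theorem 3.3 therefore applies for all large $r$.

For the lower bound, let $\alpha<\pi/2$. Since $q\gamma_q\to\pi/2$, we can fix an integer $q$ with $e^{\alpha/q}-1<\gamma_q$. Divide time into blocks of length $L=\lceil r/q\rceil$ and set $X_j:=x(jL)$. At time $jL$ the controller computes a value $U_j$, which is to act in the last step of block $j+q$. This is causal because $qL\ge r$. All other inputs from time zero on are zero, and $U_j:=0$ for $j<0$. The initial inputs act only in the first $q$ blocks. For $j\ge q$, (4.10) gives

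$$X_{j+1}=(\theta_jv\eta'+o(1))X_j+BU_{j-q},\qquad|\theta_j-1|\le e^{\alpha/q}-1 \tag{4.11}$$

Compute $U_j$ from $\eta'X_j,U_{j-q},\dots,U_{j-1}$ by the law of Theorem 4.3(i) with delay $q$. Without the $o(1)$ term, $\eta'X_j$ and $U_j$ decay exponentially, uniformly in the sequence $\theta_j$, and hence so does $X_j$.

This limiting closed loop does not depend on $r$, and all its transition matrices over some fixed number of blocks have norm at most $1/2$. For large $r$, those of (4.11) have norm at most $3/4$. The state within a block is bounded by a constant times the norm of the sampled full state, so exponential stability follows.

(ii) Let $r\ge2$, $l=\lfloor r/2\rfloor+1$ and $a=\tan(\pi/(2l))$. Then $\frac12(A_+^l-A_-^l)=(1+a^2)^{l/2}A^lJ$, so $H$ is a rotation times a scalar greater than 1. Theorem 3.3 gives $\limsup ra_r^*\le\pi$.

Conversely, let $a=\alpha/r$ with $\alpha<\pi$, and fix $q$ with $\alpha/q<\pi/(q+2)$. Use the same blocks, now with $X_j:=A^{-jL}x(jL)$ and $U_j\in\Re^2$. Since $B$ and $AB$ are independent, the inputs $u_1,u_2$ acting in the last two steps of block $j\ge q$ can be chosen so that

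$$ABu_1+Bu_2=A^{(j+1)L}U_{j-q}$$

Their size is at most a fixed constant times $|U_{j-q}|$. As $A$ commutes with $J$, we obtain

$$X_{j+1}=(R_j+o(1))X_j+(I+o(1))U_{j-q},\qquad R_j\in\mathcal R_{\alpha/q}$$

Compute $U_j$ by (4.2) with delay $q$ and $\varphi\in(\alpha/q,\pi/(q+2))$. By the proof of Theorem 4.2, the limiting closed loop is uniformly exponentially stable. The perturbation argument of (i) then gives stability for all large $r$. ◁

## 5. Concluding Remarks

The claim in [5] that long delays make the control problem itself difficult is correct for the test case (1.3): no causal law has a margin of larger order than $1/r$. The constant, however, depends on the design. With the nominal value $d_0=0$, the predictor and its Lyapunov redesign are limited to $(1+o(1))/r$ (Corollary 2.2). A linear law reaches $(\pi/2+o(1))/r$, and no causal law improves on this by more than 5% asymptotically (Theorem 4.5). For the lossless plant (1.4), a linear law and a pulse construction meet exactly at $\pi/(r+2)$, provided that $n\ge3$ or $r$ is even (Theorem 4.2).

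Two gaps remain. The exact margin of (1.3) is not determined for $r\ge2$, and Theorem 4.4 does not decide whether the advantage over $\gamma_r$ survives in the asymptotic constant. For (1.4) in the plane with an odd delay, the margin is only located between $\pi/(r+2)$ and $\pi/(r+1)$.
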